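# Optimal accuracy of concave Kikuchi approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate a reweighted Kikuchi approximation can be when its objective is concave and its regions contain at most $k$ variables. For high-temperature Ising models with degree $d$ and couplings of size $\beta$, we show that the optimal worst-case error per vertex of a concave upper bound on the log partition function is $k^{-\alpha(1+O(1/\log d))}$, where $\alpha=\log(1/(d\beta^2))/\log d$. The lower bound holds for one explicit ferromagnet on every regular graph of large degree and girth, even if the regions and weights are tuned to that model. It also limits the accuracy of the marginals when the approximation is not an upper bound. We attain the rate by averaging conditional entropies over randomly subsampled regions. Finally, for every $d\ge3$, we determine the exponential growth rate of the region size that a concave entropy needs in order to be exact on small subtrees.

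## 1 Introduction

Computing the log partition function and the marginals of a graphical model is a basic task in probabilistic inference. The Bethe and Kikuchi methods [2] approach it by maximizing an objective in which the entropy is replaced by a weighted sum of entropies of small regions. With the classical weights, this objective may have several local maxima.

Much work has therefore gone into finding weights that make the objective concave [3, 4, 5]. Loh and Wibisono [1] give a sufficient condition for arbitrary weights on arbitrary region graphs, and identify the concave weights in the pairwise Bethe case with the single-cycle forest polytope. Their simulations show that a larger set of concave weights can improve the estimate, and they ask what approximation guarantees the method admits. In experiments, however, concave approximations often remain less accurate than the ordinary Bethe approximation [6].

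In this paper, we determine how much can be gained by optimizing over all region graphs and all concave weights. We consider a weakly coupled ferromagnet on a regular graph of large girth. The Bethe approximation is asymptotically exact for this model. We show that every concave approximation with regions of size $k$ nevertheless has error at least an explicit power of $1/k$, and we construct concave upper bounds that attain the same power as the degree grows. For $\beta=d^{-a}$ with $a>1$, the optimal exponent tends to $2a-1$.

The closest guarantees that we know of concern conditional entropy decompositions [7] and their quantum counterpart [8]. Scalet et al. [9] prove that the latter converge on lattices when each variable is conditioned on the earlier variables in a ball of radius $L$. An analysis of that type is governed by the total influence of the omitted variables, which in our setting is roughly $(d\beta)^L$. Our construction replaces this quantity by $(d\beta^2)^L$, and our lower bound shows that no concave upper bound does better, up to factors $C^L$. Other guarantees are designed for dense models [10, 11], or give multiplicative bounds for tree-reweighting [12].

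Our lower bound builds on a squaring argument that Grohe et al. [13] use for vertex orderings of graphs of large girth. Here there is no ordering, so the corresponding recurrence must be extracted from the variational problem. As a by-product, we improve their bound on strong coloring numbers to the optimal base $d-1$. Our construction uses Maurey's sampling method [14] and a Fourier-norm contraction in the style of Holley and Stroock [15].

Section 2 fixes notation, Section 3 states the results, and Section 4 describes the construction. All proofs appear in the Appendix.

## 2 Background and problem setup

Let $G=(V,E)$ be a graph on $n$ vertices. We consider Ising models
$$p(x)=\exp\Big(\sum_{v\in V}h_vx_v+\sum_{uv\in E}J_{uv}x_ux_v-\log Z\Big),\qquad x\in\{-1,+1\}^V,\tag{1}$$
and write $\theta=(h,J)$.

### 2.1 Reweighted Kikuchi approximation

A *region graph* is a family $R$ of nonempty subsets of $V$ such that every vertex and every edge lies in some member. Its *width* is $\max_{r\in R}|r|$. Regions need not be connected, and their number is unrestricted.

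Let $\Delta_R^K$ be the set of families $\tau=(\tau_r)_{r\in R}$ of distributions such that $\tau_s$ is the marginal of $\tau_r$ whenever $s\subseteq r$. Assign each term of (1) to a region containing it, and let $\langle\theta,\tau\rangle$ be the sum of the expectations of these terms. For $\rho\in\mathbb R^R$, define
$$H(\tau;\rho)=\sum_{r\in R}\rho_rH(\tau_r),\qquad B_{\theta,\rho}(\tau)=\langle\theta,\tau\rangle+H(\tau;\rho),\qquad B(\theta;\rho)=\max_{\tau\in\Delta_R^K}B_{\theta,\rho}(\tau).$$
We identify a distribution $q$ with its family of marginals, so that
$$B_{\theta,\rho}(q)=\log Z+\mathbb E_q\log p+H(q;\rho).\tag{2}$$

### 2.2 Concave weights

We call $\rho$ *concave* if $H(\cdot\,;\rho)$ is concave on $\Delta_R^K$. We call it *bounding* if $H(q;\rho)\ge H(q)$ for every distribution $q$. By (2), bounding weights satisfy
$$B(\theta;\rho)\ge B_{\theta,\rho}(p)\ge\log Z.$$
Conversely, by convex duality, concave weights that bound $\log Z$ from above for all potentials on $R$ are bounding. The methods of [3, 7, 8] use concave bounding weights.

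We use concavity only through the following representation, proved in Appendix A.

**Lemma 1.** *If $\rho$ is concave, there are finitely many numbers $\gamma_j\ge0$, vertices $v_j$, and sets $S_j\not\ni v_j$, with each $S_j\cup\{v_j\}$ contained in a region $r_j$, such that*
$$H(\tau;\rho)=\sum_j\gamma_j\,H_{\tau_{r_j}}(X_{v_j}\mid X_{S_j})\qquad\text{for all }\tau\in\Delta_R^K.\tag{3}$$

## 3 Main results and consequences

In Sections 3.1 and 3.2, $C_0$ and $d_0$ are sufficiently large absolute constants. We assume $d\ge d_0$ and $0<\beta\le1/(C_0d)$, and we set
$$\alpha=\frac{\log(1/(d\beta^2))}{\log d},\qquad \alpha_\pm=\alpha\Big(1\pm\frac{C_0}{\log d}\Big).$$
The symbols $c(d,\beta)$ and $C(d,\beta)$ denote positive constants depending only on $d$ and $\beta$.

### 3.1 A lower bound for all concave weights

Our main result shows that the true marginals are always suboptimal for a concave objective, by an amount proportional to $n$.

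**Theorem 1.** *Let $G$ be $d$-regular with girth at least $C_0\log(dk)$, and let $p$ be the model with $J_{uv}=\beta$ and $h_v=-1$. Let $\rho$ be concave weights on a region graph of width at most $k$, with $B(\theta;\rho)\le\log Z+n$. Then*
$$B(\theta;\rho)-B_{\theta,\rho}(p)\ \ge\ c(d,\beta)\,n\,k^{-\alpha_+}.$$

**Corollary 1.** *For the same model, let $\rho$ be any concave weights on a region graph of width at most $k$.*

*(a) If $\rho$ is bounding, then $B(\theta;\rho)-\log Z\ge c(d,\beta)\,n\,k^{-\alpha_+}$.*

*(b) If $B(\theta;\rho)\le\log Z+n$, then every maximizer $\tau$ satisfies $\max_{r\in R}\|\tau_r-p_r\|_{\rm TV}\ge c(d,\beta)\,k^{-\alpha_+}$.*

The proofs are in Appendix B. The idea is that a term $H(X_v\mid X_S)$ creates a spurious interaction between $u,w\in S$. If $p$ is nearly optimal, other terms must cancel it by conditioning $u$ on $w$, or $w$ on $u$. These terms create interactions of longer range, and the process continues until regions of size $k$ no longer suffice.

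For comparison, standard correlation decay arguments [17] show that the ordinary Bethe approximation has error $e^{-\Omega(g)}$ per vertex for this model, where $g$ is the girth. On graphs of logarithmic girth, a concave upper bound therefore needs regions with $n^{\Omega(1)}$ variables to match what the nonconcave approximation achieves with two.

Part (a) needs its hypothesis, because of a continuity observation made in [1]. Put weight $t$ on every vertex and weight zero on every edge. Then $B\le\log Z$ at $t=0$ and $B\ge\log Z$ at $t=1$, so some concave weights give the exact value. Part (b) shows that any such weights give inaccurate marginals.

### 3.2 A matching upper bound

The next theorem requires no assumption on the girth.

**Theorem 2.** *Let $G$ have maximum degree at most $d$, and suppose $|J_{uv}|\le\beta$ and $|h_v|\le1$. For every $k\ge2$, there are concave bounding weights on a region graph of width at most $k$ such that*
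$$0\le B(\theta;\rho)-\log Z\le C(d,\beta)\,n\,k^{-\alpha_-}.$$
*For fixed $d,\beta,k$, the number of regions is $O(n)$.*

The weights are given in Section 4, and the proof is in Appendix C. Since $B_{\theta,\rho}(p)\ge\log Z$ for these weights, the exponents in Theorem 1 and Corollary 1(a) are both optimal up to a factor $1+O(1/\log d)$.

### 3.3 Exactness on small trees

A combinatorial version of the argument applies in every degree $d\ge3$. Call $\rho$ *$\ell$-exact* if $H(q;\rho)=H(q)$ for every Ising model $q$ whose couplings vanish outside a subtree of $G$ with at most $\ell$ edges. The Bethe weights are $\ell$-exact for all $\ell$. Let $k_\ell(G)$ be the least width that admits concave $\ell$-exact weights.

Given an ordering of $V$, a vertex $u\le v$ is *strongly $\ell$-reachable* from $v$ if they are joined by a path of length at most $\ell$ whose interior vertices all come after $v$. The strong coloring number $\operatorname{col}_\ell(G)$ is the largest number of vertices reachable in this way from one vertex, minimized over orderings.

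**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d\ge3$ and $\ell\ge1$, every $d$-regular graph of girth greater than $2\ell$ satisfies*
$$c\,\ell^{-96}(d-1)^{\ell-15}\ \le\ k_\ell(G)\ \le\ \operatorname{col}_\ell(G)\ \le\ 3(d-1)^\ell.$$

The proof is in Appendix D. For comparison, Theorem 5.1 of [13] gives $\operatorname{col}_\ell(G)\ge\frac d2\big(\frac{d-2}4\big)^{2^{\lfloor\log_2\ell\rfloor}-1}$ when $d\ge7$ and the girth exceeds $4\ell$.

## 4 Subsampled conditional entropies

We now describe the weights of Theorem 2. Fix an ordering of $V$, and define the conditional fields
$$\phi_v(x)=\operatorname{artanh}\mathbb E_p[X_v\mid X_{<v}=x_{<v}]=\sum_A\hat\phi_v(A)\chi_A(x),\qquad \chi_A(x)=\prod_{u\in A}x_u.$$
Fix an integer $L\ge1$, and put $m_0=\lceil2L\log_2(1/\beta)\rceil$. Let $\operatorname{rad}_v(A)=\max_{u\in A}\operatorname{dist}(u,v)$, with $\operatorname{rad}_v(\emptyset)=0$.

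The *head* of $\phi_v$ consists of the terms with $\operatorname{rad}_v(A)<L$. The *tail* consists of the other terms that satisfy $|A|\le m_0$ and $\operatorname{rad}_v(A)\le m_0$. All remaining terms are discarded.

Let $\sigma_v$ be the sum of the absolute values of the tail coefficients. Draw $M=d^L$ independent tail sets $A_i$ with probabilities $|\hat\phi_v(A)|/\sigma_v$, and set
$$\psi_v=\text{head}+\frac{\sigma_v}M\sum_{i=1}^M\operatorname{sign}(\hat\phi_v(A_i))\,\chi_{A_i}.$$
If $\sigma_v=0$, the sum is omitted. Let $S_v$ be the random set of variables appearing in $\psi_v$. Our entropy approximation is the exact average over the samples,
$$H(\tau;\rho)=\sum_{v\in V}\mathbb E\,H_\tau(X_v\mid X_{S_v}).\tag{4}$$
The regions are all nonempty subsets of the edges and of the possible sets $S_v\cup\{v\}$.

Conditional entropy is concave, so these weights are concave. They are bounding by the chain rule, since $S_v$ contains only vertices preceding $v$. Each region sees only part of the tail, but $\psi_v$ estimates the tail without bias, so the error from the tail is of second order.

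## 5 Discussion

We have determined, asymptotically in the degree, the best convergence rate available to concave reweighted Kikuchi approximations at high temperature. Tuning the weights to the model cannot improve this rate.

Two questions remain. First, the constant $d_0$ in our proof is large, and we do not obtain the exact exponent at a fixed degree. Theorem 3 suggests the formula for $\alpha$ with $d-1$ in place of $d$ and the edge correlation in place of $\beta$.

Second, $\alpha$ stays positive until $d\beta^2=1$, which is the Kesten–Stigum threshold to leading order. Our proofs require $d\beta$ to be small. It would be interesting to know whether the same rate holds for mixed couplings in the intermediate range.

## References

[1] P. Loh and A. Wibisono. Concavity of reweighted Kikuchi approximation. *NIPS*, 2014. arXiv:1410.7098.

[2] J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 2005.

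[3] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inform. Theory*, 2005.

[4] P. Pakzad and V. Anantharam. Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 2005.

[5] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *JAIR*, 2006.

[6] O. Meshi, A. Jaimovich, A. Globerson, and N. Friedman. Convexifying the Bethe free energy. *UAI*, 2009.

[7] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

[8] D. Poulin and M. Hastings. Markov entropy decomposition: a variational dual for quantum belief propagation. arXiv:1012.2050.

[9] S. Scalet, A. Capel, A. Chowdhury, H. Fawzi, O. Fawzi, I. Kim, and A. Tikku. Classical estimation of the free energy and quantum Gibbs sampling from the Markov entropy decomposition. arXiv:2504.17405.

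[10] A. Risteski. How to calculate partition functions using convex programming hierarchies. *COLT*, 2016.

[11] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. *STOC*, 2019.

[12] R. Cosson and D. Shah. Quantifying variational approximation for the log-partition function. arXiv:2102.10196.

[13] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Colouring and covering nowhere dense graphs. arXiv:1602.05926.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] R. Holley and D. Stroock. Applications of the stochastic Ising model to the Gibbs states. *Comm. Math. Phys.*, 1976.

[16] H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 2nd edition, 2011.

[17] S. Tatikonda and M. Jordan. Loopy belief propagation and Gibbs measures. *UAI*, 2002.

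## A Proof of Lemma 1

Appendix A.1 of [1] proves the following. If $\sum_{r\in\mathcal U}\rho_r\ge0$ for every upward closed family $\mathcal U\subseteq R$, then $H(\tau;\rho)$ is a nonnegative combination of terms $H(\tau_t)$ and $H(\tau_t)-H(\tau_s)$ with $s\subset t$. The chain rule turns such a combination into (3). It remains to check the hypothesis.

Let $\mu$ be uniform over the configurations that equal $+1$ exactly on $r$, for $r\in(R\setminus\mathcal U)\cup\{\emptyset\}$. The marginal $\mu_r$ gives zero mass to the all-plus configuration if and only if $r\in\mathcal U$. Let $q_t$ mix $\mu$ with the all-plus point mass, giving the latter weight $t$. As $t\downarrow0$,
$$H(q_t;\rho)=H(\mu;\rho)+\Big(\sum_{r\in\mathcal U}\rho_r\Big)\,t\log\frac1t+O(t).$$
A concave function on $[0,1]$ lies above its chord, so the coefficient is nonnegative. ∎

## B Proofs for Section 3.1

We write $\lesssim$ for inequality up to an absolute constant. Unmarked expectations are under $p$. Since $d\beta$ is small, all single-spin conditional probabilities under $p$ are bounded below by an absolute constant.

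### B.1 Proof of Theorem 1

**Parameters.** Let $C_1$ be a large absolute constant, chosen at the end. No implied constant depends on it, and we assume $d\ge C_1^2$. Let $L$ be the least positive multiple of 16 with $(d/C_1)^L\ge k$, and put
$$\zeta=C_1^{-L/2},\qquad \delta=d^{-5}\zeta\,(d\beta^2)^{L/2},\qquad L^*=\lceil10L\log d\rceil,\qquad\varepsilon=(d\beta)^{L^*}.$$
We have $L\le16+\log k/\log(d/C_1)$. For large $C_0$, this implies that $\delta^2\ge c(d,\beta)k^{-\alpha_+}$ and that the girth exceeds $10L^*$. We now enlarge $k$ to $(d/C_1)^L$. Then $\zeta=(kd^{-L})^{1/2}$ and $k^3\varepsilon\le\delta^2$.

Suppose, for a contradiction, that
$$B(\theta;\rho)-B_{\theta,\rho}(p)\le n\delta^2.\tag{5}$$
By (2) and the hypothesis of the theorem, $H(p;\rho)\le H(p)+n$. Each conditional entropy in (3) is bounded below at $p$, so
$$\sum_j\gamma_j\lesssim n.\tag{6}$$

**Conditional laws.** Fix $j$, and write $v=v_j$ and $S=S_j$. The ball of radius $L^*$ around $v$ is a tree, which we root at $v$. A vertex of the ball is *free* if its path to $v$ avoids $S$. It is *visible* if it lies in $S$ and its parent is free.

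Let $f(t)=\operatorname{artanh}(\tanh\beta\tanh t)$, so that $|f|\le\beta$ and $0<f'\le\beta$. For $x\in[-1,1]^V$ and free $z$, define
$$\varphi_z=-1+\beta\sum_{u\text{ visible child of }z}x_u+\sum_{z'\text{ free child of }z}f(\varphi_{z'})\ \in\ [-\tfrac32,-\tfrac12].$$
Put $\varphi=\varphi_v$, $\Psi(t)=\log(2\cosh t)$, and $\Lambda_j=\Psi(\varphi)-x_v\varphi$.

Conditioning on the spins outside the ball adds fields of size at most $d\beta$ at depth $L^*$. Together they change the root field by at most $\varepsilon$. Averaging over these spins gives
$$\big|\operatorname{artanh}\mathbb E[X_v\mid X_S]-\varphi(X)\big|\le\varepsilon,\qquad\big|\Lambda_j(x)+\log p(x_v\mid x_S)\big|\le2\varepsilon.\tag{7}$$

For free $z$, let $a_z$ be the product of $f'(\varphi_{z'})$ over the vertices $z'\ne v$ on the path from $v$ to $z$, including $z$. For visible $u$ with parent $z$, let $a_u=\beta a_z$. For distinct visible $u,w$, let $u\wedge w$ be their deepest common ancestor, and put $b_{uw}=a_ua_w/a_{u\wedge w}$. Define
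$$P_m=\frac1n\sum_j\gamma_j\sum_{\operatorname{depth}(u)=m}\mathbb Ea_u,\qquad Q_m=\frac1n\sum_j\gamma_j\sum_{\operatorname{dist}(u,w)=m}\mathbb E[a_ua_w],$$
$$U_{m,y}=\frac1n\sum_j\gamma_j\sum_{\operatorname{dist}(u,w)=m,\ \operatorname{depth}(u\wedge w)=y}\mathbb Eb_{uw}.$$
The inner sums run over the visible vertices, or ordered pairs of visible vertices, of term $j$. Set $\pi_m=P_m/(d\beta)^m$. Since $a_u\le\beta^{\operatorname{depth}(u)}$, inequality (6) gives
$$\pi_m\lesssim\min\{1,kd^{-m}\}.\tag{8}$$

**Consequences of near-optimality.** Let $F=\log p+\sum_j\gamma_j\Lambda_j$. Write $D_ug=\frac12(g|_{x_u=1}-g|_{x_u=-1})$ and $D_A=\prod_{u\in A}D_u$.

Let $\mathcal A_{m,0}$ be the set of ordered pairs $(u,w)$ at distance $m$. For $y\ge1$, let $\mathcal A_{m,y}$ be the set of triples $(s,u,w)$ such that $\operatorname{dist}(u,w)=m$, the vertex $s$ is at distance $y$ from the geodesic between $u$ and $w$, and its nearest point on that geodesic is interior. Put
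$$e_{m,y}=\frac1n\sum_{A\in\mathcal A_{m,y}}|\mathbb ED_AF|.$$
The next two lemmas are proved in Appendices B.3 and B.4.

**Lemma 2.** *For $1\le m\le L$ and $0\le y\le L^*$, we have $e_{m,y}\lesssim d^5(\delta\sqrt N+\delta^2N)$, where $N=3md^{m+y}$.*

**Lemma 3.** *We have $\pi_1\ge1/8$. Moreover, there is an absolute constant $\eta\in(0,1)$ such that, for $m\ge2$ and $m+y\le L$,*
$$U_{m,y}\lesssim(d\beta)^{m+y}\big(m\,\eta^{-y}\pi_m+m^2\zeta\big).$$

**The recurrence.** Let $1\le z\le m\le L/2$ and $y=m-z$. Group the visible vertices at depth $m$ by their ancestor at depth $y$. There are at most $d^y$ groups, so Cauchy–Schwarz gives
$$\Big(\sum_ua_u\Big)^2\le d^y\Big(\beta^m\sum_ua_u+\sum_{i=0}^{z-1}\beta^{y+i}\sum_{\operatorname{depth}(u\wedge w)=y+i}b_{uw}\Big),$$
where $u,w$ have depth $m$. A pair in the $i$th sum is at distance $2(z-i)$. Average over $X$ and $j$ using Jensen's inequality and (6), divide by $(d\beta)^{2m}$, and apply Lemma 3. We obtain
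$$\pi_m^2\lesssim d^{-z}\pi_m+m\,\eta^{z-m}\sum_{i=0}^{z-1}(\eta d)^{-i}\pi_{2(z-i)}+m^2\zeta.\tag{9}$$

Let $K$ be a large absolute constant, and take $C_1\ge K$ and $d_0\ge2K^2/\eta$. Put
$$M=\max_{1\le m\le L/2}K^m\pi_m/m\ \ge\ K/8.$$
Suppose the maximum is attained at some $m\le L/4$. Apply (9) with $z=m$ and multiply by $K^{2m}/m^2$. This gives $M^2\lesssim M+1$, with an implied constant independent of $K$, which is impossible for large $K$. Hence
$$\pi_m^2\ge K^{-L}\qquad\text{for some }m\in(L/4,L/2].\tag{10}$$

The last lemma, proved in Appendix B.5, gives a bound in the opposite direction.

**Lemma 4.** *Let $D,W\ge1$, let $L$ be a positive multiple of 16, and let $1\le k\le D^L$. Suppose that $\pi_0=1$, that $0\le\pi_m\le W\min\{1,kD^{-m}\}$ for $m\le L$, and that*
$$\pi_m^2\le W\max\Big\{(kD^{-L})^{1/2},\ \max_{0\le i\le z}D^{-i}\pi_{2(z-i)}\Big\}\qquad\text{for }1\le z\le m\le L/2.$$
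*Then $\pi_m^2\le W^2(kD^{-L})^{1/16}$ for $L/16\le m\le L/2$.*

Set $\pi_0=1$. By (8) and (9), Lemma 4 applies with $D=d$ and $W=C_2^L$, where $C_2$ is an absolute constant independent of $C_1$. Together with (10), it gives $K^{-L}\le C_2^{2L}C_1^{-L/16}$. This is false when $C_1>(KC_2^2)^{16}$. Thus (5) fails, which proves the theorem. ∎

### B.2 Derivative estimates

Fix $j$, and count each vertex as its own ancestor. If $z$ is an ancestor of $t$, then $a_t/a_z\le\beta^{\operatorname{dist}(z,t)}$. If $z$ is a free ancestor of a visible vertex $w$, then $\partial_w\varphi_z=a_w/a_z$. In particular, $\partial_w\varphi=a_w$.

Let
$$\kappa(t)=(\log f')'(t)=-\tanh(t+\beta)-\tanh(t-\beta).$$
On $[-\frac32,-\frac12]$ we have $\frac12\le\kappa\le2$ and $|\kappa'|\le2$. The lower bound on $\kappa$ is where we use the external field. By the chain rule,
$$\partial_w\log a_t=\sum_z\kappa(\varphi_z)\frac{a_w}{a_z}\in[0,4\beta],\tag{11}$$
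where $z$ runs over the free common ancestors of $t$ and $w$ other than $v$. Thus changing at most three coordinates of $x$ changes each $a_t$ by a factor of at most 2. Since $D_A$ is the average of $\partial_A$ over $x_A\in[-1,1]^A$, the derivative bounds below also hold for differences, up to constants.

Taking $t=u$ in (11) and summing a geometric series gives
$$\tfrac12\,b_{uw}\mathbf 1\{u\wedge w\ne v\}\le\partial_u\partial_w\varphi=\sum_z\kappa(\varphi_z)\frac{a_ua_w}{a_z}\le4b_{uw}.\tag{12}$$
Let $s$ be a third visible vertex, at distance $i\ge1$ from the subtree spanned by $v,u,w$. By (11), each summand in (12) has logarithmic derivative $O(\beta^i)$ in $x_s$. Hence
$$|\partial_s\partial_u\partial_w\varphi|\lesssim\beta^ib_{uw}.\tag{13}$$

With $t=u\wedge w$, we have $a_ua_w\le b_{uw}\le\beta^{\operatorname{dist}(v,t)+\operatorname{dist}(t,u)+\operatorname{dist}(t,w)}$. Also $|\partial_v\partial_w\Lambda_j|=a_w$. Summing geometric series in $d\beta$ yields
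$$\sum_{u\ne w}\|D_uD_w\Lambda_j\|_\infty\lesssim1.\tag{14}$$

Finally, let $A$ be a set of two or three visible vertices. The variable $x_v$ enters $\partial_A\Lambda_j$ only through the term $(\tanh\varphi-x_v)\partial_A\varphi$. In $\mathbb ED_A\Lambda_j$ we may therefore replace $X_v$ by $\mathbb E[X_v\mid X_{S\setminus A}]$. By (7), uniformly in $x_A\in[-1,1]^A$,
$$\big|\tanh\varphi(x_A,X_{S\setminus A})-\mathbb E[X_v\mid X_{S\setminus A}]\big|\lesssim\varepsilon+\sum_{u\in A}a_u.\tag{15}$$

### B.3 Proof of Lemma 2

We perturb $p$ in a direction that would increase the objective if $e_{m,y}$ were large. Each vertex lies in at most $N$ tuples of $\mathcal A_{m,y}$. Write $\mathcal N[A]$ for the closed neighborhood of $A$.

**Test functions.** For a tuple $A$ with last entry $w$, let $A'=A\setminus\{w\}$ and
$$g_A(x)=\frac{\chi_{A'}(x)}{2^{|A'|}\,p(x_{A'}\mid x_{V\setminus A})}.$$
This function is bounded, depends only on the spins in $\mathcal N[A]\setminus\{w\}$, and satisfies $\mathbb E[g_AD_wF]=\mathbb ED_AF$. For any $t$ tuples with the same last entry and any signs,
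$$\mathbb E\Big(\sum\pm g_A\Big)^2\lesssim d^2t.\tag{16}$$
For $m=1$, this holds because $t\le d$. Otherwise the entries of a tuple are nonadjacent, so $g_A=\prod_{u\in A'}g_u$, where $g_u=x_u/(2p(x_u\mid x_{V\setminus u}))$. Each $g_u$ has mean zero given the other spins. Hence $\mathbb E[g_Ag_{\tilde A}]=0$ unless $\tilde A'\subseteq\mathcal N[A']$, which leaves $O(d^2)$ choices of $\tilde A$ for each $A$.

**The perturbation.** Mark vertices independently with probability $1/(6(d+1))$. Let $I$ be the independent set of marked vertices that have no marked neighbor. Call a tuple *isolated* if $I\cap\mathcal N[A]$ consists exactly of its last entry. Each tuple is isolated with probability at least $1/(12(d+1))$. We may therefore fix $I$ so that
$$T:=\frac1n\sum_{A\text{ isolated}}|\mathbb ED_AF|\ \gtrsim\ e_{m,y}/d.$$

For $w\in I$, let $\xi_w=\sum\operatorname{sign}(\mathbb ED_AF)\,g_A$, summed over the isolated tuples ending in $w$. This is a function of $x_{V\setminus I}$, with $|\xi_w|\lesssim N$ and $\mathbb E\xi_w^2\lesssim d^2N$. For $0<\sigma\le c/N$, with $c$ a small absolute constant, define the distribution
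$$q=p\prod_{w\in I}(1+\sigma\xi_wg_w).$$
Under $q$, the spins outside $I$ have their original law. Given these, the spins in $I$ are independent, with means shifted by $\sigma\xi_w$. Taylor expansion in these means, together with (6) and (14), gives
$$\mathbb E_qF-\mathbb E_pF\ge n\sigma T-O(n\sigma^2d^2N).\tag{17}$$

**The cost of the perturbation.** We first show that, for every vertex $u$,
$$\mathbb E_q\big(D_u\log(q/p)\big)^2\lesssim\sigma^2d^4N.\tag{18}$$
Write $D_u\log(q/p)=\sum_{w\in I}Y_w$, where $Y_w=D_u\log(1+\sigma\xi_wg_w)$. Let $\bar\xi_w=\max_{x_u}|\xi_w|$. Flipping one spin changes $p$ by a bounded factor, so $\mathbb E\bar\xi_w^2\lesssim d^2N$. The at most $d+1$ terms with $w\in\mathcal N[u]$ satisfy $|Y_w|\lesssim\sigma\bar\xi_w$, so their sum obeys the required bound.

For the other $w$, let $n_w$ count the tuples that end in $w$ and meet $\mathcal N[u]$. Then $\sum_wn_w\le(d+1)N$ and $|D_u\xi_w|\lesssim n_w$, while (16) gives $\mathbb E(D_u\xi_w)^2\lesssim d^2n_w$. Given $X_{V\setminus I}$, these $Y_w$ are independent, and
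$$Y_w=\sigma g_w(D_u\xi_w)\big(1+O(\sigma\bar\xi_w)\big),\qquad\mathbb E_q[g_w\mid X_{V\setminus I}]=O(\sigma\bar\xi_w).$$
Their conditional variances contribute $O(\sigma^2d^3N)$. Their conditional means are $O(\sigma^2n_w\bar\xi_w)$, so the sum of these means has second moment $O(\sigma^4d^4N^3)$. Since $\sigma N\le c$, this proves (18).

We next use Dobrushin's comparison theorem [16, Theorem 8.20] in the following form. Let $\mu,\nu$ be positive distributions on a finite cube. Suppose that flipping $x_w$ changes $\mu(x_u\mid x_{-u})$ by at most $\mathsf C_{uw}$, where $\mathsf C$ has row sums at most $1/2$. Then, with $\mathsf D=\sum_{i\ge0}\mathsf C^i$,
$$|\mathbb E_\mu X_v-\mathbb E_\nu X_v|\le2\sum_u\mathsf D_{vu}\,\mathbb E_\nu\big|\mu(X_u\mid X_{-u})-\nu(X_u\mid X_{-u})\big|.$$
Apply this to $\mu=p(\cdot\mid x_{S_j})$ and $\nu=q(\cdot\mid x_{S_j})$, with $\mathsf C_{uw}=\beta\mathbf 1\{uw\in E\}$. The differences on the right are $O(|D_u\log(q/p)|)$. The conditional probabilities of $p$ are bounded below, so binary relative entropy is at most a constant times the squared difference of means. Jensen's inequality and (18) now give
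$$\mathbb E_q\,\mathrm{KL}\big(q(X_{v_j}\mid X_{S_j})\,\big\|\,p(X_{v_j}\mid X_{S_j})\big)\lesssim\sigma^2d^4N.$$

**Conclusion.** A conditional entropy under $q$ equals the cross-entropy with $p$ minus this divergence. Combining (2), (3), (5)–(7) and (17),
$$n\delta^2\ge B_{\theta,\rho}(q)-B_{\theta,\rho}(p)\ge n\sigma T-O(n\varepsilon+n\sigma^2d^4N).$$
Taking $\sigma=\min\{\delta/\sqrt N,\ c/N\}$ proves the lemma. ∎

### B.4 Proof of Lemma 3

Fix $m\ge1$ and $Y\ge0$ with $m+Y\le L$, and put $\Xi=\zeta(d\beta)^{m+Y}$. Then $d^5\delta\,d^{(m+Y)/2}\le\Xi\le1$ and $k^3\varepsilon\le\Xi$. Lemma 2 gives
$$e_{m,y}\lesssim m\,\Xi\,\max\{d^{(y-Y)/2},\,d^{\,y-Y}\}.\tag{19}$$
Note that $D_A\Lambda_j=0$ unless all vertices of $A\setminus\{v_j\}$ are visible for term $j$.

**Pairs.** Let $(u,w)\in\mathcal A_{m,0}$. We have $D_uD_w\log p=\beta\mathbf 1\{m=1\}$. If $v_j=u$, then $D_uD_w\Lambda_j\ge-2a_w$, and symmetrically if $v_j=w$. If both vertices are visible, then
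$$\partial_u\partial_w\Lambda_j=\Psi''(\varphi)a_ua_w+(\tanh\varphi-x_v)\partial_u\partial_w\varphi.$$
Here $\Psi''(\varphi)\gtrsim1$. By (12) and (15), averaging over $X_v$ reduces the second term to
$$O\big(\varepsilon+(a_u+a_w)b_{uw}\big)=O(\varepsilon+\beta a_ua_w).$$
Summing over the pairs and over $j$, we obtain an absolute constant $c>0$ such that
$$d\beta\,\mathbf 1\{m=1\}+c\,Q_m\le4P_m+O(m\,\Xi).\tag{20}$$
With $m=1$ and $Y=0$, this gives $1\le4\pi_1+O(\zeta)$. Hence $\pi_1\ge1/8$ for large $C_1$.

**Triples.** Let $m\ge2$, and let $A=(s,u,w)$ belong to one of the triple families. We have $D_A\log p=0$. If $v_j\in A$, then $D_A\Lambda_j\le0$ by (12). If $v_j=s$ and $u,w$ are visible, then moreover $-D_A\Lambda_j\gtrsim b_{uw}$.

It remains to bound the terms $j$ for which $s,u,w$ are all visible. Let $\Pi$ be the geodesic between $u$ and $w$. Let $o$ be the deepest ancestor of $s$ in the subtree spanned by $v,u,w$, and put $i=\operatorname{dist}(o,s)\ge1$ and $h=\operatorname{depth}(o)$. We have
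$$\partial_A\Lambda_j=(\tanh\varphi-x_v)\partial_A\varphi+\Psi''(\varphi)\big(a_s\partial_u\partial_w\varphi+a_u\partial_s\partial_w\varphi+a_w\partial_s\partial_u\varphi\big)+\Psi'''(\varphi)a_sa_ua_w.$$
Both $s\wedge u$ and $s\wedge w$ are ancestors of $o$, so $b_{su}\le\beta^ia_u$ and $b_{sw}\le\beta^ia_w$. Using (12), (13) and (15), we find
$$|\mathbb ED_A\Lambda_j|\lesssim\varepsilon+\mathbb E[a_sb_{uw}+\beta^ia_ua_w].$$
If $o\in\Pi$, then $a_s\le\beta^ia_{u\wedge w}$. Otherwise $o$ lies above $u\wedge w$, and we use $a_s\le\beta^{h+i}$ and $a_ua_w\le\beta^hb_{uw}$. Thus
$$|\mathbb ED_A\Lambda_j|\lesssim\varepsilon+\begin{cases}\beta^i\,\mathbb E[a_ua_w],&o\in\Pi,\\ \beta^{h+i}\,\mathbb Eb_{uw},&o\notin\Pi.\end{cases}\tag{21}$$

**Summing over triples.** Let $\eta\le1/2$ be a small constant to be chosen, with $C_0\ge1/\eta$, and put $\lambda=\eta/(d\beta)\ge1$. Give each triple in $\mathcal A_{m,y}$ the weight
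$$\omega_y=\lambda^{\min\{y,Y\}}(2d)^{-\max\{y-Y,0\}}.$$
These weights satisfy $\omega_0=1$, $\omega_{y+i}\le\lambda^i\omega_y$, and $\omega_{y-h}\le(2d)^h\omega_y$.

Fix $j,u,w$, let $y=\operatorname{depth}(u\wedge w)$, and sum (21) over $s$ with these weights. For each $o$ there are at most $d^i$ choices of $s$ at distance $i$, and $\sum_{i\ge1}(d\lambda\beta)^i\le2\eta$. Apart from the $\varepsilon$ terms, the sum is at most a constant times
$$\eta\,m\,\mathbb E[a_ua_w]+\eta\,\omega_y\,\mathbb Eb_{uw}\sum_{h\ge0}(2d\beta)^h\ \lesssim\ \eta\big(m\,\mathbb E[a_ua_w]+\omega_y\,\mathbb Eb_{uw}\big).$$

Now sum $\omega_y\mathbb ED_AF$ over all $A\in\mathcal A_{m,y}$ and $1\le y\le L^*$. Moving the terms with $v_j=s$ to the left gives
$$\sum_{y\ge1}\omega_yU_{m,y}\lesssim\eta\,mQ_m+\eta\sum_{y\ge0}\omega_yU_{m,y}+\sum_{y\ge1}\omega_ye_{m,y}+\lambda^Yk^3\varepsilon,$$
with an implied constant independent of $\eta$. By (19), the last two terms are $O(m\lambda^Y\Xi)$. Also $U_{m,0}\le Q_m$.

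Fix $\eta$ small enough that the terms $\eta\,\omega_yU_{m,y}$ with $y\ge1$ can be absorbed into the left side. Using (20), we conclude that
$$\lambda^YU_{m,Y}\lesssim mQ_m+m\lambda^Y\Xi\lesssim mP_m+m^2\lambda^Y\Xi.$$
Dividing by $\lambda^Y$ proves the lemma. ∎

### B.5 Proof of Lemma 4

For $t\in\{2,4,8,16\}$, consider the statement
$$\pi_{2z}\le Wk^{1/t}D^{-z}\qquad\text{for all }0\le z\le L/t.$$
For $t=2$, it follows by taking the geometric mean of the two assumed bounds on $\pi_{2z}$.

Suppose it holds for $t$. For $z\le L/t$ we have $(kD^{-L})^{1/2}\le k^{1/t}D^{-z}$, so the recurrence gives
$$\pi_m^2\le W^2k^{1/t}D^{-z}\qquad\text{for }1\le z\le L/t\text{ and }z\le m\le L/2.$$
Taking $m=z$ even proves the statement for $2t$. Taking $t=16$ and $z=L/16$ proves the lemma. ∎

### B.6 Proof of Corollary 1

For (a), there is nothing to prove if $B(\theta;\rho)>\log Z+n$. Otherwise, apply Theorem 1 and use $B_{\theta,\rho}(p)\ge\log Z$.

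For (b), let $\nu=\max_r\|\tau_r-p_r\|_{\rm TV}$. The function $-\log p(x_{v_j}\mid x_{S_j})$ is bounded, so
$$H_\tau(X_{v_j}\mid X_{S_j})\le\mathbb E_\tau[-\log p(X_{v_j}\mid X_{S_j})]\le H_p(X_{v_j}\mid X_{S_j})+O(\nu).$$
Also $\langle\theta,\tau-p\rangle\lesssim n\nu$. By (3) and (6), $B(\theta;\rho)-B_{\theta,\rho}(p)\lesssim n\nu$, and Theorem 1 completes the proof. ∎

## C Proof of Theorem 2

We may treat the components of $G$ separately, so assume that $G$ is connected.

**Decay of the coefficients.** Put $\lambda=1/(100d\beta)\ge2$, and define
$$\|g\|_1=\sum_A|\hat g(A)|,\qquad\|g\|_\circ=\sum_A2^{|A|}|\hat g(A)|,\qquad\|g\|_v=\sum_A2^{|A|}\lambda^{\operatorname{rad}_v(A)}|\hat g(A)|.$$
All three norms are submultiplicative.

Let $t_u=\tanh(h_u+\sum_wJ_{uw}x_w)$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimates give
$$\|t_u-\tanh h_u\|_\circ\le\sum_{i\ge1}(8d\beta/\pi)^i\le3d\beta.$$
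In particular, $\|t_v\|_v\le\tanh1+3d\beta\lambda<0.8$.

Let $\mathsf P_u$ denote conditional expectation given all spins except $u$. It fixes $\chi_A$ when $u\notin A$. When $u\in A$, we have $\mathsf P_u\chi_A=\chi_{A\setminus u}t_u$. This update increases the radius by at most one, so
$$\|\mathsf P_u\chi_A\|_v\le\tfrac12(\tanh1+3d\beta\lambda)\|\chi_A\|_v.$$
Thus no $\mathsf P_u$ increases $\|\cdot\|_v$.

Apply repeated sweeps of the operators $\mathsf P_u$, $u\ge v$, to $t_v$. Since $p$ is positive, the result converges to $\mathbb E_p[X_v\mid X_{<v}]$. This function therefore has norm at most $0.8$, and the power series of $\operatorname{artanh}$ gives
$$\|\phi_v\|_v\le\operatorname{artanh}0.8<1.1.$$
It follows that $\sigma_v\le1.1\,\lambda^{-L}$. With expectations now taken over the samples, the discarded terms satisfy
$$\|\phi_v-\mathbb E\psi_v\|_1\le1.1\cdot2^{-m_0}\le1.1\,\beta^{2L}.$$

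**The sampling error.** The power series of $\Psi(t)=\log(2\cosh t)$ has radius of convergence $\pi/2>1.1$. Hence $\Psi'$ and $\Psi''$ are bounded on the ball $\{\|g\|_1\le1.1\}$.

Replace the $M$ random summands of $\psi_v$ by their means, one at a time. All intermediate functions lie in this ball. At each replacement, the first-order Taylor term has mean zero by independence, and the remainder has norm $O(\sigma_v^2/M^2)$. Therefore
$$\|\mathbb E\Psi(\psi_v)-\Psi(\mathbb E\psi_v)\|_1\lesssim\sigma_v^2/M\lesssim(10^4d\beta^2)^L.$$
The chain rule gives $\log p=\sum_v(x_v\phi_v-\Psi(\phi_v))$. Consequently, the function
$$\Phi=\log p+\sum_v\mathbb E\big[\Psi(\psi_v)-x_v\psi_v\big]$$
satisfies $\|\Phi\|_1\lesssim n(10^4d\beta^2)^L$.

**Passing to pseudomarginals.** Let $\tau\in\Delta_R^K$. Define a linear functional $\tilde{\mathbb E}$ by $\tilde{\mathbb E}1=1$, by $\tilde{\mathbb E}\chi_A=\mathbb E_{\tau_A}\chi_A$ for $A\in R$, and by $\tilde{\mathbb E}\chi_A=0$ for all other $A$. Then $|\tilde{\mathbb E}g|\le\|g\|_1$. Since $R$ is closed under nonempty subsets, $\tilde{\mathbb E}$ agrees with $\mathbb E_{\tau_r}$ on functions of $x_r$.

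Conditional entropy is at most cross-entropy, so for every sample,
$$H_\tau(X_v\mid X_{S_v})\le\tilde{\mathbb E}\big[\Psi(\psi_v)-x_v\psi_v\big].$$
By (4),
$$B_{\theta,\rho}(\tau)-\log Z\le\tilde{\mathbb E}\Phi\lesssim n(10^4d\beta^2)^L.$$

The width is at most $1+(m_0+1)d^L\le C(d,\beta)(2d)^L$. Choosing the largest $L$ for which this bound is at most $k$ gives the exponent
$$\frac{\log(1/(10^4d\beta^2))}{\log(2d)}\ge\alpha_-.$$
If no such $L\ge1$ exists, then $k$ is bounded in terms of $d$ and $\beta$. In that case the entropy $\sum_vH(\tau_v)$, whose error is $O(n)$, suffices. Every region lies in a ball of radius $m_0$, so the number of regions is linear in $n$. ∎

## D Proof of Theorem 3

**Upper bounds.** Fix an ordering, and let $S_v$ be the set of vertices other than $v$ that are strongly $\ell$-reachable from $v$. In any subtree with at most $\ell$ edges, $S_v$ separates $v$ from the other earlier vertices. By the Markov property and the chain rule, the concave entropy $\sum_vH(X_v\mid X_{S_v})$ is $\ell$-exact. Thus $k_\ell(G)\le\operatorname{col}_\ell(G)$. The last inequality of the theorem bounds the size of a ball of radius $\ell$.

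**Setup for the lower bound.** We may assume $\ell\ge16$. Put $D=d-1$ and $L=16\lfloor\ell/16\rfloor$. Consider concave $\ell$-exact weights of width $k$, where we may assume $k\le D^L$.

Using (3), define for a subtree $T$ and $v\in T$
$$\mu_T(v)=\sum_{j:\,v_j=v}\gamma_j\mathbf 1\{S_j\cap T=\emptyset\}.$$
Send the couplings on $T$ and the fields outside $T$ to infinity, with zero fields on $T$. If $T$ has at most $\ell$ edges, exactness gives
$$\sum_{v\in T}\mu_T(v)=1.\tag{22}$$
In particular, the weights $\gamma_j$ at each vertex sum to one.

Choose $j$ with probability $\gamma_j/n$, and run a uniform nonbacktracking walk from $v_j$. For $1\le m\le L$, let $\pi_m$ be the probability that the walk first meets $S_j$ at step $m$, and put $\pi_0=1$. Then $\pi_m\le\min\{1,kD^{-m}\}$.

**Some $\pi_m$ is large.** Let $t=L/16$ and $\nu=\sum_{t<m\le4t+2}\pi_m$. Let $T$ be a uniformly random tree consisting of three legs with $2t+1$ edges each, joined at a center.

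Each leg $\Pi$ is a uniformly random path. By (22) and reversal symmetry, the sum of $\mu_\Pi(v)$ over the $t+1$ vertices nearest its leaf has mean $1/2$. For each such $v$, we have $\mathbb E[\mu_\Pi(v)-\mu_T(v)]\le2\nu$. Indeed, a lost term must first meet one of the two walks from $v$ into the other legs at a time in $(t,4t+2]$.

Applying (22) to $T$ gives $1\ge\frac32-6(t+1)\nu$. Hence $\pi_m\gtrsim L^{-2}$ for some $m\in[L/16,L/2]$.

**The recurrence.** Let $u,w$ be leaves of a subtree $T$ that has between 2 and $\ell$ edges. Add (22) for $T$ and $T-u-w$, and subtract it for $T-u$ and $T-w$. This gives
$$\sum_{j:\,v_j\in T\setminus\{u,w\}}\gamma_j\mathbf 1\{S_j\cap T=\{u,w\}\}=\sum_{j:\,v_j=u}\gamma_j\mathbf 1\{S_j\cap T=\{w\}\}+\sum_{j:\,v_j=w}\gamma_j\mathbf 1\{S_j\cap T=\{u\}\}.\tag{23}$$

Let $1\le z\le m\le L/2$. Run two walks of length $m$ from $v_j$ that share their first $m-z$ steps and then continue independently. By Jensen's inequality, both first meet $S_j$ at step $m$ with probability at least $\pi_m^2$.

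The walks share at least $i$ further steps with probability at most $D^{-i}$. Condition on their sharing exactly $i<z$ further steps. The geodesic between their endpoints is then a uniformly random path of length $2(z-i)$. Averaging (23) over the union of the walks bounds the conditional probability that both first meet $S_j$ at step $m$ by $2\pi_{2(z-i)}$. Therefore
$$\pi_m^2\le D^{-z}+2\sum_{i=0}^{z-1}D^{-i}\pi_{2(z-i)}.$$

Lemma 4 applies with $W=2L$ and yields $L^{-4}\lesssim L^2(kD^{-L})^{1/16}$. Thus $k\gtrsim L^{-96}D^L\ge\ell^{-96}(d-1)^{\ell-15}$. ∎
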